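# The Regularization Path of Policy-Regularized Robust Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy-regularized robust Markov decision processes (Gu, He, Liu and Xu, 2025) combine a total variation adversary with a KL penalty of weight $1/\eta$ toward a reference policy. In a standard MDP, raising $\eta$ never lowers the return, and tuning $\eta$ traces the optimal trade-off between return and divergence. We show that both properties fail in the robust model. The robust return at $\eta$ is at least the average over $[0,\eta]$ of its running maximum, and this is the only restriction on its shape. In particular, a one percent increase of $\eta$ can destroy 99 percent of the robust return. We then solve the trade-off problem exactly. The optimal policy is a softmax of *integrated* robust $Q$-functions and uses one scalar of memory. This holds for every $d$-rectangular linear model with a total variation penalty, and for total variation balls with one-hot features. For the penalty model, the whole frontier can be learned by linear regression.

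## 1 INTRODUCTION

A policy trained in a simulator is often deployed under different dynamics. Robust MDPs (Iyengar, 2005; Nilim and El Ghaoui, 2005) prepare for this by optimizing against an adversary. The adversary is confined to a ball around the nominal kernel in a distributionally robust MDP (DRMDP). It pays for its perturbation in a robust regularized MDP (RRMDP).

Many applications also require the policy to stay near a trusted reference. Gu et al. (2025) add a KL penalty of weight $1/\eta$ to both models and learn the resulting softmax policy with their algorithm DR-RPO. Their ablation finds that performance improves as $\eta$ grows, as the theory of standard MDPs would suggest. However, their penalty sits inside the adversary's infimum. The adversary may therefore prefer a domain where the policy pays a large penalty to one where it earns little reward. This raises the question:

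*Does weaker policy regularization yield a more robust policy, and which policy is the most robust for a given divergence from the reference?*

**Our main contributions** are as follows.

- We characterize the possible shapes of the robust return as a function of $\eta$ by a single integral inequality. For DRMDPs we also find the largest possible drop, for every radius and horizon.
- We show that on some instances no value of $\eta$ gives even an approximately efficient policy.
- We give an explicit policy, DR-Rewind, that maximizes the robust return under a KL budget. For RRMDPs its robust return is exactly that of the robust natural policy gradient (NPG) flow.
- We deduce a dimension-free convergence rate for this flow in both models, and a finite-sample guarantee for the entire RRMDP frontier.

**Notations.** We write $[x]_\alpha=\min\{x,\alpha\}$, $x_+=\max\{x,0\}$ and $\mu f=\int f\,d\mu$. The running maximum of a function $g$ is $g^\uparrow(t)=\sup_{0\le u\le t}g(u)$.

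## 2 RELATED WORK

**Robust MDPs.** The $d$-rectangular model is due to Ma et al. (2022). Liu and Xu (2024) study it online, and Tang et al. (2025) study its penalized form. The fail state comes from Panaganti et al. (2022). Lu et al. (2024) observed that it turns a total variation ball into a discounted set with bounded likelihood ratios, and we use this view in Theorem 5.1(b). KL-regularized robust Bellman operators also appear in Grand-Clément and Petrik (2022). We know of no earlier description of the unregularized robust return along the regularization path.

**Policy optimization.** In standard MDPs, NPG (Kakade, 2001) has a dimension-free rate (Agarwal et al., 2021), and its flow coincides with the regularization path (Müller and Cayci, 2024). Corollary 5.5 is a robust counterpart of both facts. The rates of Li et al. (2022) and Zhou et al. (2023) for robust mirror descent cover other uncertainty sets and discrete time, but involve distribution-mismatch coefficients. Lin et al. (2026) repeatedly replace the reference by the regularized optimum and prove monotone improvement and asymptotic convergence. These works do not address a KL budget.

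**Multipliers as memory.** Carrying a Lagrange multiplier as a state variable is a known device in recursive contracts (Thomas and Worrall, 1988; Marcet and Marimon, 2019). A risk level plays a similar role in CVaR planning (Chow et al., 2015). Our scalar memory is an instance of this idea. The closed form and its link to NPG are, to our knowledge, new.

## 3 PRELIMINARIES

### 3.1 The $d$-Rectangular Linear DRMDP and RRMDP

We consider horizon $H$, an initial state $s_1$ and a Markov reference policy $\pi^{\rm ref}$. Throughout, we keep the structural assumptions of Gu et al. (2025).

**Assumption 3.1.** The features $\phi(s,a)\in\mathbb R^d$ are nonnegative and sum to one. The nominal kernel is $P_h^0=\sum_i\phi_i\mu_{h,i}$ for probability measures $\mu_{h,i}$, and $r_h=\langle\phi,\theta_h\rangle\in[0,1]$. There is a nominally absorbing fail state $s^\dagger$ with zero reward.

The DRMDP adversary may move each $\mu_{h,i}$ by at most $\rho\in(0,1)$ in total variation. The RRMDP adversary pays $\sigma>0$ per unit of total variation. For $V:\mathcal S\to[0,H]$ with $V(s^\dagger)=0$, the robust backup is

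$$\mathcal T_hV(s,a)=r_h(s,a)+\sum_{i=1}^d\phi_i(s,a)\max_{\alpha\in I}\big\{\mu_{h,i}[V]_\alpha-c\alpha\big\}.\tag{1}$$

Here $(I,c)=([0,H],\rho)$ for the DRMDP (Shi et al., 2023, Lemma 4), and $(I,c)=(\{\sigma\},0)$ for the RRMDP (Tang et al., 2025, Proposition 4.3). As an infimum of monotone affine maps, $\mathcal T_h$ is monotone and concave.

The robust value of a policy is given by $V^\pi_{H+1}=0$ and $V_h^\pi=\mathbb E_{\pi_h}\mathcal T_hV_{h+1}^\pi$. For a history-dependent policy we run this recursion on histories, so the adversary also sees the history. The *robust return* and the *source divergence* are

$$J(\pi)=V_1^\pi(s_1),\qquad K(\pi)=\mathbb E_{\pi,P^0}\sum_{h=1}^HD_{KL}\big(\pi_h\,\|\,\pi_h^{\rm ref}\big).$$

We write $K_h^\pi$ for the conditional expectation of the terms from step $h$ onward.

### 3.2 The Regularization Path

The optimal policy of the policy-regularized model (Gu et al., 2025, Section 3.3) is determined by $\tilde V^\eta_{H+1}=0$ and

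$$\tilde Q_h^\eta=\mathcal T_h\tilde V_{h+1}^\eta,\qquad \tilde V_h^\eta=\frac1\eta\log\mathbb E_{\pi_h^{\rm ref}}e^{\eta\tilde Q_h^\eta},\qquad\pi_h^\eta\propto\pi_h^{\rm ref}e^{\eta\tilde Q_h^\eta}.\tag{2}$$

These values are nonnegative and vanish at $s^\dagger$, so (1) applies. We set $\pi^0=\pi^{\rm ref}$ and $\tilde V^0=V^{\pi^{\rm ref}}$, and study the curve

$$j(\eta)=J(\pi^\eta).$$

We repeatedly use the Gibbs variational principle. For bounded $f$,

$$\log\mathbb E_{\pi^{\rm ref}}e^f=\max_p\{\mathbb E_pf-D_{KL}(p\|\pi^{\rm ref})\},\tag{3}$$

and the maximizer is $p\propto\pi^{\rm ref}e^f$.

## 4 ALGORITHM DESIGN

In a standard MDP, $\pi^\eta$ maximizes $J-K/\eta$. We now construct the maximizer of this objective in the robust setting.

### 4.1 The Integrated Bellman Recursion

Recursion (2) truncates values from which the KL penalty has already been subtracted. We instead truncate unpenalized values and integrate them over a parameter $t\ge0$, which we call the *clock*. Starting from $v_{H+1}=0$, define

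$$\begin{aligned}
\psi_{h,i}(\alpha,t)&=\theta_{h,i}+\mu_{h,i}[v_{h+1}(\cdot,t)]_\alpha-c\alpha,\\
w_{h,i}(t)&=\max_{\alpha\in I}\int_0^t\psi_{h,i}(\alpha,u)\,du,\\
G_h(s,t)&=\log\mathbb E_{a\sim\pi_h^{\rm ref}(\cdot|s)}e^{\langle\phi(s,a),w_h(t)\rangle},\qquad v_h=\partial_tG_h.
\end{aligned}\tag{4}$$

Let $\alpha_{h,i}(t)$ be the smallest maximizer in the second line for $t>0$, and the smallest maximizer of $\psi_{h,i}(\cdot,0)$ for $t=0$. The Markov policy at clock $t$ is $\bar\pi_h^t\propto\pi_h^{\rm ref}e^{\langle\phi,w_h(t)\rangle}$.

**Proposition 4.1.** Each $w_{h,i}$ is convex and continuously differentiable on $[0,\infty)$, with $w_{h,i}'(t)=\psi_{h,i}(\alpha_{h,i}(t),t)$. Moreover,

$$v_h(s,t)=\mathbb E_{\bar\pi_h^t}\langle\phi,w_h'(t)\rangle.$$

This function is continuous and nondecreasing in $t$, lies in $[0,H-h+1]$, and vanishes at $s^\dagger$.

### 4.2 Rewinding the Clock

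The backup (1) ignores any value above the threshold $\alpha$, so divergence spent on exceeding it is wasted. Algorithm 1 therefore turns the clock back to the first time the next state's value reaches the threshold. For DRMDPs it requires one-hot features, meaning that every $\phi(s,a)$ is a coordinate vector $e_i$. This includes all tabular models.

**Algorithm 1 (DR-Rewind, defining the policy $\hat\pi^\eta$).**

1. Compute (4) for $t\in[0,\eta]$ and set $t_1=\eta$.
2. For $h=1,\dots,H$:
   - Draw $a_h\sim\bar\pi_h^{t_h}(\cdot|s_h)$ and observe $s_{h+1}$.
   - Set $\alpha=\sigma$ in an RRMDP. Set $\alpha=\alpha_{h,i}(t_h)$ in a DRMDP, where $\phi(s_h,a_h)=e_i$.
   - Set $t_{h+1}=\min\big\{t_h,\ \inf\{u\ge0:v_{h+1}(s_{h+1},u)\ge\alpha\}\big\}$, with $\inf\emptyset=\infty$.

## 5 THEORETICAL RESULTS

### 5.1 The Shape of the Regularization Path

Define

$$\kappa(\rho,H)=\sum_{k=1}^{H-1}\big[(1-\rho)^k-(1-2\rho)_+^k\big].$$

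**Theorem 5.1 (Restrictions on the path).**

(a) In every DRMDP and RRMDP, for all $\eta>0$,

$$j(\eta)\ \ge\ \frac1\eta\int_0^\eta j^\uparrow(t)\,dt.\tag{5}$$

(b) In every DRMDP, $j(u)-j(t)\le\kappa(\rho,H)$ whenever $0\le u<t$.

Inequality (5) is preserved by adding a constant to $j$, by rescaling $\eta$, and by uniform limits. The next theorem is its converse.

**Theorem 5.2 (Every permitted shape occurs).** Either fix $\rho\in(0,1)$ and $H\ge2$ and let $\kappa=\kappa(\rho,H)$, or fix $\sigma>0$ and let $\kappa=\sigma$. Let $g:[0,1]\to[0,\kappa]$ be continuous, with $g(0)=0$ and $tg(t)\ge\int_0^tg^\uparrow$ for all $t$.

For every $\varepsilon>0$ and all sufficiently large $T$, there is a tabular DRMDP or RRMDP, respectively, with these parameters and a uniform reference policy, such that

$$\sup_{t\in[0,1]}|j(Tt)-g(t)|\le\varepsilon.$$

The DRMDP has action set $\{0,1\}^{O(T)}$. The RRMDP has two actions and horizon $O(T)$.

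**Remark.** For $u<\eta$, inequality (5) gives

$$j(\eta)-j(0)\ge(1-u/\eta)\,\big(j(u)-j(0)\big).$$

Doubling $\eta$ therefore keeps at least half of the gain over the reference, while a one percent increase may keep only about one percent. These bounds are sharp. Indeed, for $u\in(0,1)$, Theorem 5.2 applies to every continuous $g$ that vanishes on $[0,u]$ and then stays between $\kappa(1-u/t)$ and $\kappa$.

Taking $u$ near $1$ shows that the return can collapse and recover any number of times. It also shows that $\kappa(\rho,H)$ is exactly the supremum of the drop. For $\rho\le1/2$ and $H\to\infty$ this tends to $1/(2\rho)$, half of the largest possible robust return.

Careful tuning of $\eta$ does not remove the problem.

**Proposition 5.3 (No $\eta$ is efficient).** For every $\varepsilon\in(0,1)$ and in each model, there is an instance with $H=2$ and a Markov policy $\pi^\circ$ with $J(\pi^\circ)>0$ and $0<K(\pi^\circ)<\infty$ such that, for every $\eta$,

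$$J(\pi^\eta)<\varepsilon J(\pi^\circ)\qquad\text{or}\qquad K(\pi^\eta)\ge K(\pi^\circ)/\varepsilon.$$

### 5.2 The Optimal Frontier

**Theorem 5.4 (Optimality of DR-Rewind).** Consider an RRMDP with arbitrary features or a DRMDP with one-hot features. For every $\eta>0$, the policy $\hat\pi^\eta$ maximizes $J-K/\eta$ over all history-dependent policies, and

$$J(\hat\pi^\eta)=v_1(s_1,\eta),\qquad K(\hat\pi^\eta)=\int_0^\eta\big(v_1(s_1,\eta)-v_1(s_1,t)\big)\,dt.$$

Both quantities are continuous and nondecreasing in $\eta$. For every budget $0<B<\sup_\eta K(\hat\pi^\eta)$, some $\hat\pi^\eta$ solves $\max\{J(\pi):K(\pi)\le B\}$. For every larger finite budget, the optimal value is approached as $\eta\to\infty$.

Now move the maximum over $\alpha$ in (4) inside the integral, and call the resulting Markov policies $\pi^{{\rm npg},t}$. In an RRMDP this changes nothing, so $\pi^{{\rm npg},t}=\bar\pi^t$.

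**Corollary 5.5 (Robust NPG flow).** In both models, with arbitrary features, $\pi=\pi^{{\rm npg},t}$ follows the flow

$$\partial_t\log\frac{d\pi_h}{d\pi_h^{\rm ref}}=\mathcal T_hV^\pi_{h+1}-V_h^\pi.$$

Its robust return is nondecreasing in $t$, and

$$J(\pi^{{\rm npg},\eta})\ \ge\ \frac1\eta\int_0^\eta J(\pi^{{\rm npg},t})\,dt\ \ge\ \sup_\pi\big\{J(\pi)-K(\pi)/\eta\big\}.$$

In an RRMDP the second inequality is an equality.

With a uniform reference on a finite action set, the flow is therefore within $H\log|\mathcal A|/\eta$ of the optimal robust return. The bound does not depend on $\mathcal S$, $d$, $\rho$, $\sigma$ or any mismatch coefficient.

Finally, the RRMDP recursion can be run on data. For each $h$, take a batch of state-action pairs whose feature Gram matrix satisfies $\Lambda_h\succeq NI_d$. Assume that, given all pairs, the next states are independent draws from $P^0$. Proceeding backward in $h$:

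1. At each grid point $t\in\{0,T/n,\dots,T\}$, regress $[v_{h+1}(s',t)]_\sigma$ on $\phi$ by least squares.
2. Clip each coefficient to $[0,H-h]$, take its running maximum over the grid, and interpolate linearly. Call the result $\nu_h(t)$.
3. Set $w_h(t)=\int_0^t(\theta_h+\nu_h(u))\,du$, and define $G_h$, $v_h$ and $\bar\pi_h^t$ from $w_h$ as before.

**Theorem 5.6 (Learning the frontier).** In an RRMDP, with probability at least $1-\delta$, Algorithm 1 run with these estimates satisfies, simultaneously for all $\eta\in(0,T]$,

$$\sup_\pi\Big\{J(\pi)-\frac{K(\pi)}\eta\Big\}-\Big\{J(\hat\pi^\eta)-\frac{K(\hat\pi^\eta)}\eta\Big\}\le8H^2\min\{\sigma,H\}\sqrt{\frac{\log(2dH(n+1)/\delta)}{2N}}+\frac{H^4T}{n}.$$

## 6 NUMERICAL EXAMPLE

Take an RRMDP with $H=2$ and $\sigma=0.2$. At $s_1$, a safe action with reference odds $e^{-26}$ pays $1/2$ and leads to $s^\dagger$. The other action pays nothing and leads to a state $x$. At $x$, an action with reference probability $e^{-60}$ pays $1$, and the other pays nothing. Evaluating (2) and (4) in closed form gives the following values.

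| $\eta$ | $J(\pi^\eta)$ | $K(\pi^\eta)$ | $J(\hat\pi^\eta)$ | $K(\hat\pi^\eta)$ |
|---|---|---|---|---|
| 60 | 0.489 | 26.0 | 0.491 | 25.4 |
| 75 | 0.209 | 58.9 | 0.500 | 26.0 |

At $\eta=75$, the KL penalty has already reduced the value of $x$ to about $\sigma$. Recursion (2) thus sees nothing for the adversary to take at $x$, and abandons the safe action. The divergence more than doubles while the robust return falls by more than half.

## 7 CONCLUSION

We determined how the robust return can vary with the strength of policy regularization. We also showed that the optimal trade-off is attained by integrating robust values and rewinding a clock. For DRMDPs with general linear features, our results give a monotone path with a dimension-free rate, but not the exact frontier. That case and online exploration for the frontier objective remain open.

## A Dynamic Programming Principles

### A.1 Proof of Proposition 4.1

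Assume the claims for $v=v_{h+1}$, and drop the indices $h,i$. The function $\psi$ is jointly continuous, concave in $\alpha$ and nondecreasing in $t$. Hence $w$ is a maximum of convex functions and is convex. If $I=\{\sigma\}$, the derivative formula is immediate.

Let $I=[0,H]$ and $t>0$. By Danskin's theorem, the right and left derivatives of $w$ at $t$ are the largest and smallest values of $\psi(\alpha,t)$ over the maximizers $\alpha$. Suppose $\alpha_1<\alpha_2$ are maximizers. By concavity the objective is constant between them, so its right derivative in $\alpha$ vanishes there:

$$\int{\rm Leb}\{u\in[0,t]:v(s',u)>\alpha\}\,\mu(ds')=\rho t\qquad\text{for all }\alpha\in[\alpha_1,\alpha_2).$$

Thus for $\mu$-almost every $s'$, the path $v(s',\cdot)$ spends no time in $(\alpha_1,\alpha_2)$ during $[0,t]$. Being continuous, it stays entirely at or below $\alpha_1$, or entirely at or above $\alpha_2$. By the display, the second event has probability $\rho$. Therefore

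$$\psi(\alpha_2,t)-\psi(\alpha_1,t)=\rho(\alpha_2-\alpha_1)-\rho(\alpha_2-\alpha_1)=0.$$

So $w$ is differentiable at $t$, with the stated derivative. At zero, $w(t)/t\to\max_\alpha\psi(\alpha,0)$ by uniform continuity. A differentiable convex function has a continuous derivative.

In both models, $\theta\le w'(0)\le w'(t)\le\theta+\mu v(\cdot,t)$. Hence

$$r_h\le\langle\phi,w_h'(t)\rangle\le r_h+P_h^0v_{h+1}(\cdot,t).$$

Differentiating $G_h$ under the expectation gives the formula for $v_h$ and its continuity. The last display gives its range and its value at $s^\dagger$. Since $\phi\ge0$, identity (3) expresses $G_h(s,\cdot)$ as a supremum of convex functions. It is therefore convex, and $v_h(s,\cdot)$ is nondecreasing. ∎

## B Proof of Main Results

### B.1 Proof of Theorem 5.1

**(a)** For $0\le u<t$, we claim that

$$t\tilde V_h^t\ge u\tilde V_h^u+(t-u)V_h^{\pi^u}.\tag{6}$$

Assume this at step $h+1$. Use $\pi_h^u$ in (3), and then the monotonicity and concavity of $\mathcal T_h$:

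$$\begin{aligned}
t\tilde V_h^t&\ge\mathbb E_{\pi_h^u}\big[t\,\mathcal T_h\tilde V_{h+1}^t\big]-D_{KL}(\pi_h^u\|\pi_h^{\rm ref})\\
&\ge\mathbb E_{\pi_h^u}\big[u\,\mathcal T_h\tilde V_{h+1}^u+(t-u)\mathcal T_hV_{h+1}^{\pi^u}\big]-D_{KL}(\pi_h^u\|\pi_h^{\rm ref}).
\end{aligned}$$

The last line equals the right side of (6), which proves the claim.

Put $F(t)=t\tilde V_1^t(s_1)$. Then $F(0)=0$ and $F(t)\ge F(u)+(t-u)j(u)$. Dropping the KL terms in (2) and (3) also gives $F(\eta)\le\eta j(\eta)$.

Take a partition $0=t_0<\dots<t_n=\eta$. Call $t_k$ a record if $j(t_k)=\max_{l\le k}j(t_l)$. Apply the inequality for $F$ between successive records, and from the last record to $\eta$. This gives

$$\eta j(\eta)\ge\sum_{k<n}(t_{k+1}-t_k)\max_{l\le k}j(t_l).$$

Start from a grid of mesh $\delta$. For each grid point $t$, add a point $u\le t$ with $j(u)\ge j^\uparrow(t)-\delta$. The sum is then at least a lower Riemann sum of $j^\uparrow$, minus $\delta\eta$. Letting $\delta\to0$ proves (5).

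**(b)** For $V$ with values in $[0,H]$,

$$\max_{\alpha\in[0,H]}\{\mu[V]_\alpha-\rho\alpha\}=\min\{\nu V:0\le\nu\le\mu,\ \nu(\mathcal S)=1-\rho\}.\tag{7}$$

Indeed, $\nu V\ge\nu[V]_\alpha\ge\mu[V]_\alpha-\rho\alpha$. Equality holds when $\alpha$ is a $(1-\rho)$-quantile of $V$ and $\nu$ is the corresponding lower tail of $\mu$.

Let $\nu_{h,i}$ attain (7) for $\tilde V_{h+1}^u$, and let $\nu'_{h,i}$ attain it for $V_{h+1}^{\pi^t}$. Set $S_h=(t\tilde V_h^t-u\tilde V_h^u)/(t-u)$. Using $\pi_h^t$ in (3) for both parameters gives

$$S_h\le\mathbb E_{\pi_h^t}\frac{t\mathcal T_h\tilde V_{h+1}^t-u\mathcal T_h\tilde V_{h+1}^u}{t-u}\le\mathbb E_{\pi_h^t}\Big[r_h+\sum_i\phi_i\,\nu_{h,i}S_{h+1}\Big].$$

By (6), $j(u)\le S_1(s_1)$. So $j(u)$ is at most the return of $\pi^t$ under the subprobability factors $\nu$, while $j(t)$ is its return under $\nu'$.

After $k$ transitions, the occupancy measure under $\nu$ has mass $(1-\rho)^k$. Each $\nu_{h,i}\wedge\nu_{h,i}'$ has mass at least $(1-2\rho)_+$. The two occupancy measures therefore share a common part of mass at least $(1-2\rho)_+^k$. Since rewards lie in $[0,1]$, summing the unshared mass over $k$ proves (b). ∎

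### B.2 Proof of Theorem 5.2

An *arm* is an action with zero reward, together with the states that follow it. We prove the next lemma in Appendix C.

**Lemma B.1.** Let $0<y\le m\le\kappa$ and $L,\gamma>0$. For all large $T$ there is an arm, in the relevant class of Theorem 5.2, with the following properties. Let $\tilde Q$ and $Q$ be its regularized and unregularized robust action values under $\pi^{Tt}$. Then $0\le Q\le y$, and the following limits hold as $T\to\infty$, uniformly over the indicated $t\in[0,1]$:

1. $t\tilde Q\to\min\{(mt-L)_+,\,yt\}$ for all $t$.
2. $Q\to y$ where $mt-L\ge\gamma$.
3. $Q\to0$ where $mt-L\le-\gamma$.

Fix $\delta\in(0,1)$ and define

$$y(t)=(1-\delta)g(t)+\delta\kappa t,\qquad m(t)=(1-\delta)g^\uparrow(t)+\delta\kappa t,\qquad\Phi(t)=\int_0^tm.$$

Then $y\le m\le\kappa$ and $|y-g|\le\delta\kappa$. The function $\Phi$ is strictly convex, and the hypothesis on $g$ gives $\Phi(t)\le ty(t)$. The tangent to $\Phi$ at $u$ is $\ell_u(t)=m(u)t-L(u)$, with $L(u)>0$ for $u>0$.

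Choose $\beta\in(0,1)$ such that $|y(t)-y(u)|\le\delta$ whenever $|t-u|\le\beta$. By compactness and strict convexity, there is $\gamma>0$ such that

$$\ell_u(t)\le\Phi(t)-4\gamma\qquad\text{whenever }|t-u|\ge\beta.\tag{8}$$

Let $n\ge\max\{2,2\kappa/\gamma\}$ be a power of two. For each $u\in\{1/n,\dots,1\}$, build the arm with parameters $(y(u),m(u),L(u))$, and put

$$f_u(t)=\min\{\ell_u(t)_+,\,y(u)t\}.$$

We have $f_u(u)=\Phi(u)$, and both functions are $\kappa$-Lipschitz. Hence $\max_uf_u\ge\Phi-\gamma$ on $[0,1]$.

In the DRMDP, the first $\log_2n$ bits of the first action select the arm. In the RRMDP, a deterministic binary tree with zero rewards selects it. All values in that tree are at most $\sigma$, so truncation is inactive there. In both cases, arm $u$ is selected with probability proportional to

$$e^{Tt\tilde Q_u}=e^{T(f_u(t)+o(1))},$$

and $j(Tt)$ is the corresponding average of the $Q_u$. We distinguish two cases.

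*Case 1: $\Phi(t)\ge3\gamma$.* The arms with $f_u(t)<\Phi(t)-2\gamma$ have total probability $o(1)$. Every other arm has $\ell_u(t)\ge\Phi(t)-2\gamma\ge\gamma$. For such an arm, $Q_u=y(u)+o(1)$ by Lemma B.1, and $|u-t|<\beta$ by (8). Hence $|j(Tt)-y(t)|\le\delta+o(1)$.

*Case 2: $\Phi(t)<3\gamma$.* Since $\ell_0=0$, (8) gives $t<\beta$, and so $y(t)\le\delta$. Arms with $|u-t|<\beta$ have $Q_u\le y(u)\le2\delta$. All others have $\ell_u(t)<-\gamma$ by (8), so $Q_u=o(1)$. Hence $|j(Tt)-y(t)|\le2\delta+o(1)$.

The errors are uniform in $t$, so $\sup_t|j(Tt)-g(t)|\le(2+\kappa)\delta+o(1)$. Taking $\delta$ small completes the proof. ∎

### B.3 Proof of Proposition 5.3

Let $b=\varepsilon^2/16$ and let $L$ be large. At $s_1$ all rewards are zero. One action, *enter*, has reference probability $e^{-2bL}$, and the other leads to $s^\dagger$.

- In the RRMDP, take $\sigma=b$ and let *enter* lead to a state $x$.
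- In the DRMDP, take $\rho=1/2$ and let *enter* lead with equal probability to $x$ or to a state that always pays $b$.

At $x$, an action with reference probability $e^{-L}$ pays $1$, and the other pays $0$.

Suppose a policy enters with probability $y$, takes the paying action with probability $p$, and follows the reference elsewhere. Let $\omega=1$ in the RRMDP and $\omega=1/2$ in the DRMDP. With ${\rm kl}$ the binary relative entropy,

$$J=\omega y\min\{p,b\},\qquad K={\rm kl}(y,e^{-2bL})+\omega y\,{\rm kl}(p,e^{-L}).$$

Let $\pi^\circ$ have $y=1$ and $p=b$. Then $J(\pi^\circ)=\omega b$, and $0<K(\pi^\circ)\le4bL$ for large $L$.

If $J(\pi^\eta)\ge\varepsilon\omega b$, then $\pi^\eta$ has $y\ge\varepsilon$. The regularized value of *enter* is at most $b$, so $y\le e^{b(\eta-2L)}$. For large $L$ this forces $\eta\ge3L/2$, and hence $p\ge1-e^{-L/2}$. Thus ${\rm kl}(p,e^{-L})\ge pL-\log2\ge L/2$, and

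$$K(\pi^\eta)\ge\varepsilon L/4=4bL/\varepsilon\ge K(\pi^\circ)/\varepsilon.\qquad∎$$

### B.4 Proof of Theorem 5.4

We need one more lemma, also proved in Appendix C.

**Lemma B.2.** Let $v$ be continuous and nondecreasing on $[0,\infty)$. Put $G(t)=\int_0^tv$ and $k(t)=tv(t)-G(t)$. Given $\alpha$ and $t$, let $t'=\min\{t,\inf\{u\ge0:v(u)\ge\alpha\}\}$. Then $[v(t')]_\alpha=[v(t)]_\alpha$, and

$$\int_0^t[v(u)]_\alpha\,du=G(t')+(t-t')\alpha=t[v(t)]_\alpha-k(t').\tag{9}$$

Since $G_h(s,0)=0$, the lemma applies to $v_h(s,\cdot)$, with $G=G_h$ and $k=k_h:=tv_h-G_h$.

**Upper bound.** We claim that for every policy, every history ending in $s$ at step $h$, and every $t\ge0$,

$$tV_h^\pi-K_h^\pi\le G_h(s,t).\tag{10}$$

Assume this at step $h+1$, and fix an action $a$ and a threshold $\alpha$. For a successor $s'$, take $t'$ from Lemma B.2 applied to $v_{h+1}(s',\cdot)$. Then

$$\begin{aligned}
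t[V_{h+1}^\pi]_\alpha-K_{h+1}^\pi&\le t'V_{h+1}^\pi-K_{h+1}^\pi+(t-t')\alpha\\
&\le G_{h+1}(s',t')+(t-t')\alpha=\int_0^t[v_{h+1}(s',u)]_\alpha\,du.
\end{aligned}$$

Integrate against $\mu_{h,i}$, add $t(\theta_{h,i}-c\alpha)$ and maximize over $\alpha\in I$. Summing with weights $\phi_i(s,a)$ yields

$$t\,\mathcal T_hV_{h+1}^\pi-P_h^0K_{h+1}^\pi\le\langle\phi(s,a),w_h(t)\rangle.\tag{11}$$

Average over $a\sim\pi_h$ and subtract $D_{KL}(\pi_h\|\pi_h^{\rm ref})$. Then (3) gives (10).

**Attainment.** We claim that Algorithm 1, started at step $h$ in state $s$ with clock $t$, has robust value at least $v_h(s,t)$ and divergence exactly $k_h(s,t)$.

Assume this at step $h+1$ and fix $a$. All factors with $\phi_i(s,a)>0$ have the same maximizer $\alpha=\alpha_{h,i}(t)$. This is the only place where one-hot features are needed for the DRMDP. Write $t'=t'(s')$ for the next clock. Using this $\alpha$ in (1), the robust action value is at least

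$$r_h+P_h^0[v_{h+1}(\cdot,t')]_\alpha-c\alpha=r_h+P_h^0[v_{h+1}(\cdot,t)]_\alpha-c\alpha=\langle\phi,w_h'(t)\rangle.\tag{12}$$

The two equalities are Lemma B.2 and Proposition 4.1. Averaging over $\bar\pi_h^t$ proves the claim about the value.

Next, (9) gives

$$\langle\phi,w_h(t)\rangle=t\langle\phi,w_h'(t)\rangle-P_h^0k_{h+1}(\cdot,t').\tag{13}$$

The log-density of $\bar\pi_h^t$ with respect to $\pi_h^{\rm ref}$ is $\langle\phi,w_h(t)\rangle-G_h(s,t)$. The divergence from step $h$ onward is therefore

$$\mathbb E_{\bar\pi_h^t}\big[\langle\phi,w_h(t)\rangle-G_h(s,t)+P_h^0k_{h+1}(\cdot,t')\big]=tv_h(s,t)-G_h(s,t)=k_h(s,t).$$

**Conclusion.** We have shown $\eta J(\hat\pi^\eta)-K(\hat\pi^\eta)\ge G_1(s_1,\eta)$. By (10), equality holds. This proves optimality and both formulas. Continuity and monotonicity follow from Proposition 4.1.

For any $\pi$ with $K(\pi)\le B$, optimality gives

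$$J(\pi)\le J(\hat\pi^\eta)+\big(B-K(\hat\pi^\eta)\big)/\eta.$$

If $0<B<\sup_\eta K(\hat\pi^\eta)$, the intermediate value theorem provides an $\eta$ with $K(\hat\pi^\eta)=B$. Otherwise every $\hat\pi^\eta$ is feasible, and we let $\eta\to\infty$. ∎

### B.5 Proof of Corollary 5.5

With the maximum inside the integral, $w_{h,i}'(t)=\max_\alpha\psi_{h,i}(\alpha,t)$. By backward induction this is continuous and nondecreasing, and so is $v_h$, by the last paragraph of Appendix A.1.

Moreover, $\langle\phi,w_h'(t)\rangle=\mathcal T_hv_{h+1}(\cdot,t)$. Hence $v_h(\cdot,t)$ is the robust value of $\pi^{{\rm npg},t}$. Differentiating the log-density $\langle\phi,w_h\rangle-G_h$ gives the flow equation. Monotonicity of $v_1$ gives the first inequality.

The proof of (10) used only the regularity of $v$ and the bound $w_{h,i}(t)\ge\max_\alpha\int_0^t\psi_{h,i}(\alpha,u)\,du$. Both still hold, and (10) at $h=1$ is the second inequality. In an RRMDP the two recursions coincide, so Theorem 5.4 gives equality. ∎

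### B.6 Proof of Theorem 5.6

In this proof $w,v,G,k$ denote the estimated quantities. Each $\nu_{h,i}$ is continuous and nondecreasing. As in Appendix A.1, so is $v_h(s,\cdot)$, and it lies in $[0,H-h+1]$. Put

$$\nu^*_{h,i}(t)=\mu_{h,i}[v_{h+1}(\cdot,t)]_\sigma,\qquad\varepsilon_0=\min\{\sigma,H\}\sqrt{\frac{\log(2dH(n+1)/\delta)}{2N}}.$$

*Grid points.* Condition on all state-action pairs and on the later batches, which determine $v_{h+1}$. The $i$-th regression coefficient is unbiased for $\nu_{h,i}^*(t)$. It is a weighted sum of independent variables in $[0,\min\{\sigma,H\}]$, and its squared weights sum to $(\Lambda_h^{-1})_{ii}\le1/N$. By Hoeffding's inequality and a union bound, all errors are at most $\varepsilon_0$ with probability at least $1-\delta$. Clipping and running maxima preserve this bound, since $\nu_{h,i}^*$ is nondecreasing with values in $[0,H-h]$.

*Between grid points.* Let $\Delta=T/n$, and let $\omega_h$ be the supremum over states and grid cells of the increment of $v_h$. Inside a cell,

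$$\partial_tv_h={\rm Var}_{\bar\pi_h^t}\langle\phi,w_h'\rangle+\mathbb E_{\bar\pi_h^t}\langle\phi,\nu_h'\rangle.$$

Hence $\omega_h\le H^2\Delta/4+\omega_{h+1}+2\varepsilon_0$. It follows that on all of $[0,T]$,

$$|\nu_{h,i}-\nu_{h,i}^*|\le\varepsilon_0+\omega_{h+1}\le\varepsilon:=2H\varepsilon_0+H^3\Delta/4.$$

*Propagation.* Repeat Appendix B.4. Relation (11) now holds up to $t\varepsilon$, relation (12) up to $\varepsilon$, and relation (13) up to $2t\varepsilon$. The clock never increases and truncation is $1$-Lipschitz, so these errors add over the $H$ steps. At $(s_1,\eta)$, for every $\pi$, we obtain

$$\eta J(\pi)-K(\pi)\le G_1+\eta H\varepsilon,\qquad J(\hat\pi^\eta)\ge v_1-H\varepsilon,\qquad K(\hat\pi^\eta)\le k_1+2\eta H\varepsilon.$$

Since $G_1=\eta v_1-k_1$, the suboptimality is at most $4H\varepsilon=8H^2\varepsilon_0+H^4T/n$. ∎

## C Proof of Technical Lemmas

### C.1 Proof of Lemma B.1 under the DRMDP

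Use two nominally absorbing states $x,x'$ and a state $z$ with zero reward. The arm and every action at $z$ have the same transition law. It puts mass $\min\{\rho,1/2\}$ on each of $x$ and $x'$, and mass $(1-2\rho)_+$ on $z$.

Suppose first that $x$ and $x'$ pay constant rewards $b\le b'$ per step. Then $x'$ has the largest value of the three states at every step. By (7), the adversary discards all mass entering $x'$, and also part of the mass entering $x$ if $\rho>1/2$. After $k$ transitions the surviving mass is $(1-\rho)^k$. Of this, $(1-2\rho)_+^k$ is at $z$ and the rest is at $x$. The arm is therefore worth $\kappa b$. By symmetry, it is worth $\kappa\min\{b,b'\}$ in general.

Now let every action at $x'$ pay $y/\kappa$. At $x$, let a set of actions with reference mass $q=2^{-\lceil TL/(\kappa\log2)\rceil}$ pay $m/\kappa$, and let the others pay zero. Actions at $x$ do not affect transitions. The previous formula thus applies to both the regularized and the unregularized per-step reward, and gives

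$$t\tilde Q=\min\Big\{\frac\kappa T\log\big(1-q+qe^{Ttm/\kappa}\big),\ yt\Big\},\qquad Q=\min\{mp,\,y\}.$$

Here $p$ is the probability of a paying action, and its log-odds are $T(mt-L)/\kappa+O(1)$. All the claims follow, using $m\ge y$. ∎

### C.2 Proof of Lemma B.1 under the RRMDP

Let $q=y/\sigma$, $M=\lceil TL/(q\log2)\rceil$ and $b=m/(qM)$. For large $T$ we have $b\le1$. The arm enters a chain of $M$ states with probability $q$, and goes to $s^\dagger$ otherwise. In the chain, one action pays $b$ and advances, ending in $s^\dagger$. The other pays zero and goes to $s^\dagger$.

Put $\eta=Tt$ and $\lambda=e^{\eta b}/2$. At the state with $k$ steps remaining, let $z_k=e^{\eta[\tilde V]_\sigma}$ and $u_k=[V^{\pi^\eta}]_\sigma$, and let $p_k$ be the probability of advancing. Then $z_0=1$, $u_0=0$, and

$$z_k=\min\{\tfrac12+\lambda z_{k-1},\,e^{\eta\sigma}\},\qquad1-p_k=\frac1{1+2\lambda z_{k-1}},\qquad u_k=\min\{\sigma,\,p_k(b+u_{k-1})\}.$$

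The arm has $t\tilde Q=(q/T)\log z_M$ and $Q=qu_M\le y$. With $\bar\lambda=\max\{1,\lambda\}$, induction gives

$$\min\{\bar\lambda^k,e^{\eta\sigma}\}\le z_k\le\min\{(k+1)\bar\lambda^k,e^{\eta\sigma}\}.$$

Since $(qM/T)\log\lambda=mt-L+O(1/T)$, claim 1 follows.

Suppose $mt-L\ge\gamma$. For some constant $c_0>0$ and all large $T$, we have $\lambda\ge e^{c_0}$ and $\eta\sigma\ge c_0T$. Hence $1-p_k\le e^{-c_0(k-1)}+e^{-c_0T}$. Also,

$$u_k\ge\min\{\sigma,b+u_{k-1}\}-(1+\sigma)(1-p_k).$$

Iterating from $k_0=\lceil\sqrt M\rceil$ gives

$$u_M\ge\min\{\sigma,(M-k_0)b\}-(1+\sigma)\sum_{k=k_0+1}^M(1-p_k).$$

The right side tends to $\sigma$, because $Mb=\sigma m/y\ge\sigma$. This proves claim 2.

Suppose $mt-L\le-\gamma$. Then $\lambda\le e^{-c_1}$ for some constant $c_1>0$ and all large $T$. Induction gives $\frac12+\lambda z_{k-1}\le1/(1-\lambda)$, so $1-p_k\ge(1-\lambda)/2$. Therefore $u_M\le2b/(1-\lambda)\to0$, which proves claim 3. ∎

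### C.3 Proof of Lemma B.2

We have $v<\alpha$ on $[0,t')$ and $v\ge\alpha$ on $(t',t]$. This gives the first equality in (9).

If $t'=t$, then either $t=0$ or $v(t)\le\alpha$, and the remaining claims are immediate. If $t'<t$, then $v(t)\ge v(t')\ge\alpha$, so both truncated values equal $\alpha$. By continuity, either $t'=0$ or $v(t')=\alpha$. In both cases $k(t')=t'\alpha-G(t')$, which gives the second equality in (9). ∎
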